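# ENTROPY COUNTS THE CANDIDATES: THE COST OF CERTIFIED SELECTION AND REPORTING UNDER ARBITRARY DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluating candidates on shared random worlds can lower the cost of certifying a winner and its performance. Existing bounds measure this saving through covariances. We determine it, up to logarithmic factors, for bounded outcomes with arbitrary dependence and arbitrary evaluation prices. The cost is governed by one curve: the price of the cheapest *panel* of candidates whose outcomes predict the others to a given accuracy. Our lower bound converts any valid adaptive procedure into such panels, and a multilevel estimator converts panels back into a certificate. For a close race among $M$ pass/fail candidates, the optimal cost at the individual instance is

$$\left(\frac{H(Y)}{\varepsilon^2}+\frac M\varepsilon+\frac1{\eta^2}\right)\log\frac1\delta$$

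up to logarithmic factors. The Shannon entropy of the outcome vector thus replaces $M$ in the worst-case term $M/\varepsilon^2$. If the dependence is unknown but has a description of length $K$, learning it adds $\widetilde O(\sqrt{MK}/\varepsilon)$ evaluations, and this term is necessary in general. Two pools with identical means and covariances can have polynomially different costs. Adding clear losers to a pool can make certification polynomially cheaper.

## 1 MOTIVATION: UNCORRELATED CANDIDATES CAN BE CHEAP TO COMPARE

Consider two pools of 1,023 pass/fail candidates. In the first, the outcomes in each world are independent fair bits. In the second, a world consists of ten fair bits, and the outcomes are their 1,023 nonempty parities. Both pools have the same means, and in both pools every two candidates are independent. A bound built from means and covariances cannot separate them.

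Yet ten evaluations reveal an entire world of the second pool. A certificate cannot assume this structure, but it can check it cheaply. Checking that a prediction fails with probability at most $\varepsilon$ takes about $1/\varepsilon$ worlds, whereas estimating a mean takes about $1/\varepsilon^2$. Only ten candidates need the larger sample. For pools of these two kinds with $M\approx1/\varepsilon$, we prove that the optimal costs are $\varepsilon^{-3}$ and $\varepsilon^{-2}$, up to logarithmic factors.

Anonymous (2027) formulates the joint task of selecting an $\varepsilon$-optimal candidate and reporting its mean within $\eta$. That paper proves the minimax rate $(M/\varepsilon^2+1/\eta^2)\log(1/\delta)$, and its PAIRS procedure exploits small variances of paired differences. It leaves open how the optimal cost depends on the acceptable answer, the gaps, the dependence and the prices. Saad et al. (2023) likewise ask for sharper selection lower bounds under general dependence.

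We answer this question up to logarithmic factors. Theorems 2 and 3 characterize the cost at an individual bounded law. Theorem 4 expresses it through entropy for pass/fail outcomes. Theorem 6 and Proposition 7 give the additional cost of learning the dependence.

## 2 The Joint Task and Its Cost at One Law

There are $M\ge2$ candidates. Worlds are independent draws of $Y\in[0,1]^M$ from a law $P$. Write $\mu_j=\mathbb EY_j$ and $\Delta_j=\max_k\mu_k-\mu_j$.

Before each new world, a procedure chooses a subset $S$, using its past observations and private randomness. It observes $Y_S=(Y_j)_{j\in S}$ and pays $c(S)=\sum_{j\in S}c_j$, where $c_j>0$. Eventually it abstains, or it *completes* by returning $(\hat i,\hat\mu)$. A completed output is correct if

$$\Delta_{\hat i}\le\varepsilon,\qquad|\hat\mu-\mu_{\hat i}|\le\eta. \tag{1}$$

A procedure is *$\delta$-valid* if, under **every** law on $[0,1]^M$, it completes incorrectly with probability at most $\delta$. Define

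$$\mathcal C^*(P,\delta)=\inf\{\mathbb E_P[\text{cost}]:\ \text{the procedure is $\delta$-valid and }\Pr\nolimits_P(\text{complete})\ge0.95\}. \tag{2}$$

A procedure in Eq. (2) may be tuned to $P$, but its certificate must remain valid if the tuning is wrong. Lower bounds on $\mathcal C^*$ therefore apply however much is known about the dependence.

Throughout, $0<\varepsilon,\eta,\delta\le1/16$. Candidate $i$ is *acceptable* if $\Delta_i\le\varepsilon$. A law is *regular* if every acceptable candidate has mean in $[1/4,3/4]$. This condition avoids boundary effects and places no restriction on dependence. Entropies are in nats, and $C$ denotes a universal constant that may change between occurrences.

## 3 Information for Estimation and Information for Prediction

### 3.1 Panels and Their Prices

Fix an answer $i$ with $\Delta_i<\varepsilon$. Certifying it involves $M$ *targets* with positive *margins*:

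$$D_j=Y_i-Y_j,\quad g_j=\varepsilon+\mu_i-\mu_j\quad(j\ne i);\qquad D_i=Y_i,\quad g_i=\eta. \tag{3}$$

Put $g_{\min}=\min_jg_j$. Let $\rho_j(S)=\mathbb E\operatorname{Var}(D_j\mid Y_S)$, the mean squared error of the best predictor of $D_j$ from $Y_S$. The predictor need not be linear.

A *panel* is a random subset drawn independently of the world. For $\tau>0$, the price of prediction at level $\tau$ is

$$K_i(\tau)=\min\{\mathbb Ec(S):\ S\text{ is a panel and }\mathbb E\rho_j(S)\le\tau g_j^2\text{ for all }j\}. \tag{4}$$

The constraint says that about $\tau$ worlds suffice to average out whatever the panel fails to predict. Define

$$\Lambda_i=\sup_{\tau>0}\tau K_i(\tau),\qquad F_i=\frac{c_i}{g_{\min}}+\sum_{j\ne i}\frac{c_j}{g_j},\qquad\Gamma(P)=\min_{i:\Delta_i<\varepsilon}(\Lambda_i+F_i). \tag{5}$$

The term $\Lambda_i$ is the largest cost of running a level-$\tau$ panel on $\tau$ worlds. The term $F_i$ pays for ruling out rare departures from the predictions. The minimum chooses the cheapest acceptable winner.

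### 3.2 Replaying an Allocation Inside One World

An allocation can spread overlapping subsets over many worlds, and none of these subsets need be a good panel. We relate it to panels by placing a random sample of its subsets in the *same* world.

Fix weights $n_S\ge0$. Give each subset $S$ an independent Poisson clock of rate $n_S$. Let $T_t$ be the union of the subsets whose clocks have rung by time $t$.

**Proposition 1 (Unpredicted outcomes hide a shift).** *Let $D=D(Y)\in[-1,1]$, and let $r(t)=\mathbb E\operatorname{Var}(D\mid T_t,Y_{T_t})$. For every $t\ge0$ there is a function $h=h(Y)$ with $\mathbb Eh=0$ and $|h|\le2$ such that*

$$\mathbb E[hD]=r(t),\qquad\sum_Sn_S\,\mathbb E\big(\mathbb E[h\mid Y_S]\big)^2\le-r'(t). \tag{6}$$

Tilting $P$ by $h$ moves the target at rate $r(t)$. The second expression in Eq. (6) bounds the information that the allocation obtains about this tilt. An allocation that detects every shift of order $g$ must therefore satisfy $-r'\gtrsim r^2/g^2$, which forces $r(t)\lesssim g^2/t$. Since $h$ is bounded, the argument applies at finite margins, until $r$ falls to order $g$. Appendix A proves the proposition.

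## 4 Fundamental Limits under Arbitrary Dependence

**Theorem 2 (Necessary cost).** *Let $P$ be regular with $m$ acceptable candidates, and let $\delta\le(2m)^{-4}$. For all prices,*

$$\mathcal C^*(P,\delta)\ \ge\ \frac1{1400}\,\Gamma(P)\log\frac1\delta. \tag{7}$$

*If $P$ is supported on $\{0,1\}^M$, the bound holds even for procedures that are valid only on such laws.*

With a unique acceptable candidate, this covers every $\delta\le1/16$. Appendix B gives the proof.

**Theorem 3 (Achievable cost).** *Let $P$ be regular, let $\Delta_i<\varepsilon$, and put $L=\lceil2\log_2(1/g_{\min})\rceil$. For all prices,*

$$\mathcal C^*(P,\delta)\ \le\ CL^2(\Lambda_i+F_i)\log\frac M\delta. \tag{8}$$

*The report is unbiased conditional on the selection transcript and completion.*

*Knowledge of $P$ is unnecessary as $\delta\to0$. A single $\delta$-valid procedure begins with a pilot of cost $o(\log(1/\delta))$. At every regular law, with probability tending to one over the pilot, its conditional completion probability is at least $0.95$ and its conditional expected cost is at most the right side of Eq. (8).*

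Appendix C gives the proof. For $\delta\le(2M)^{-4}$, Eqs. (7) and (8) differ by $O(L^2)$, with $L$ evaluated at the minimizing answer. The upper bound uses multilevel Monte Carlo with conditional expectations. No adaptive allocation among the $2^M$ subsets, combined with any estimator, improves on that method by more than this factor.

Both proofs also allow additional coordinates that can be purchased but not selected, such as cheap proxy scores.

For pass/fail outcomes, the chain rule evaluates the panel prices. Order the candidates so that $\mu_1\ge\dots\ge\mu_M$, and set

$$\mathcal H(P)=\sum_{j=1}^M\frac{H(Y_j\mid Y_1,\dots,Y_{j-1})}{(\varepsilon+\Delta_j)^2}. \tag{9}$$

In the usual sum of inverse squared gaps, every candidate has weight one. In Eq. (9), its weight is its entropy given the candidates ranked above it.

**Theorem 4 (Entropy law).** *Let $P$ be a regular law on $\{0,1\}^M$, with unit prices and $\eta\le\varepsilon$. Then*

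$$\mathcal C^*(P,\delta)\le C\left[\mathcal H(P)+\sum_j\frac1{\varepsilon+\Delta_j}+\frac1{\eta^2}\right]\log\frac1\eta\,\log\frac M\delta. \tag{10}$$

*With $G=\varepsilon+\max_j\Delta_j$ and $\delta$ as in Theorem 2,*

$$\mathcal C^*(P,\delta)\ge\frac1C\left[\frac{H(Y)}{G^2\log^2(1/\varepsilon)}+\frac MG+\frac1{\eta^2}\right]\log\frac1\delta. \tag{11}$$

*In a close race, meaning $\max_j\Delta_j=O(\varepsilon)$, it follows that*

$$\mathcal C^*(P,\delta)=\widetilde\Theta\left[\left(\frac{H(Y)}{\varepsilon^2}+\frac M\varepsilon+\frac1{\eta^2}\right)\log\frac1\delta\right], \tag{12}$$

*where $\widetilde\Theta$ hides powers of $\log M$ and $\log(1/\eta)$.*

Equation (12) holds at each such law. Among close races, no feature of the dependence other than its entropy affects the cost beyond logarithmic factors. Appendix D gives the proof.

## 5 Predict the Pool and Check the Predictions

### 5.1 A Checked Multilevel Estimate

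Take targets $D_j\in[-1,1]$ and working margins $g_j\in(0,1)$. Let $L=\lceil2\log_2(1/g_{\min})\rceil$. A *plan* specifies, for each $\tau\in\{1,2,4,\dots,2^L\}$, a panel $S_\tau$ and predictors $f_{j,\tau}\in[-1,1]$ computed from $(S_\tau,Y_{S_\tau})$. Two conditions are required:

- If $\tau g_j\le1$, then $S_\tau$ contains the coordinates of $D_j$, and $f_{j,\tau}=D_j$.
- At $\tau=2^L$, the panel is empty and $f_{j,\tau}=0$.

Fix $\ell\ge1$. One *pass* uses $N_\tau=\lceil240\ell L\tau\rceil$ fresh worlds for each $\tau<2^L$. In each world it draws new copies of $S_\tau$ and $S_{2\tau}$, evaluates their union, and records $Z_j=(f_{j,\tau}-f_{j,2\tau})/N_\tau$. Summing over all worlds of the pass gives

$$\widehat D_j=\sum Z_j,\qquad V_j=\sum Z_j^2. \tag{13}$$

The expectations telescope, so $\mathbb E\widehat D_j=\mathbb ED_j$ under every law. The expected cost of a pass is at most

$$720\,\ell L\sum_\tau\tau\,\mathbb Ec(S_\tau). \tag{14}$$

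Target $j$ *passes its check* if $V_j\le13g_j^2/(240\ell)$. Its estimate is *accurate* if $|\widehat D_j-\mathbb ED_j|<g_j/2$. The plan is *sound for $j$* under $P$ if

$$\sum_{\tau\ge2}\frac{\mathbb E(D_j-f_{j,\tau})^2}\tau\le Lg_j^2. \tag{15}$$

**Lemma 5 (Checked estimate).** *For every law, plan and target, either the check passes with probability at most $e^{-\ell}$, or the estimate is inaccurate with probability at most $2e^{-\ell}$. If the plan is sound for the target, then with probability at least $1-3e^{-\ell}$ the check passes and the estimate is accurate.*

Poor predictions can cause abstention, but they cannot invalidate the certificate.

**Algorithm 1** Multilevel certificate with a fresh report

*Require:* an answer $i$ and a plan for its targets, with $g_i=\eta$.

1. Run one pass with $\ell=\log(60M/\delta)$.
2. Abstain unless every target passes its check and $\widehat D_j\ge g_j/2-\varepsilon$ for all $j\ne i$.
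3. Run an independent second pass. Return $i$ and the value of $\widehat D_i$ from that pass.

### 5.2 Learning the Dependence

For pass/fail outcomes, uniformly random panels suffice. Let $\pi$ be a prior on a countable family of laws on $\{0,1\}^M$, and write $\operatorname{len}(Q)=\log(1/\pi(Q))$. The family need not contain $P$.

**Algorithm 2** Random panels from a learned model

*Require:* a prior $\pi$ and a budget parameter $W\ge1$.

1. Observe $n=\lceil W/M\rceil$ complete worlds. Let $\widehat Q$ be the average of the posterior predictive laws after $0,\dots,n-1$ of them. Make every candidate active.
2. For $r=1,\dots,R=\lceil\log_2(1/\varepsilon)\rceil$, put $g=2^{-r}$, let $U$ be the active set, and do the following.
   - Repeat $1+\lfloor\log_2M\rfloor$ times: run a pass for the targets $Y_j$, $j\in U$, with margin $g$ and the plan below. Store the estimates that pass their checks, and remove those candidates from $U$.
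   - Abstain if $U$ is nonempty. Otherwise deactivate candidates whose estimates are more than $g$ below the largest.
3. Return the last empirical leader and the mean of $\lceil\log(4/\delta)/(2\eta^2)\rceil$ fresh evaluations of it.

The plan uses $S_\tau=U$ when $\tau g\le1$. At each remaining level below $2^L$, it draws $\kappa$ uniformly from $\{0,\dots,\lceil W/\tau\rceil-1\}$. It then takes a uniform subset $S_\tau\subseteq U$ of size $\min(\kappa,|U|)$ and predicts $f_{j,\tau}=\widehat Q(Y_j=1\mid Y_{S_\tau})$. Undefined conditional laws are set arbitrarily. All passes use $\ell=\log(100MR(1+\log_2M)/\delta)$.

**Theorem 6 (Unknown dependence).** *With unit prices, Algorithm 2 is $\delta$-valid on all laws on $\{0,1\}^M$, and its report is conditionally unbiased. Its cost never exceeds*

$$C\left(W+\frac M\varepsilon\right)\log^3\frac1\varepsilon\,\log M\,\log\frac M{\varepsilon\delta}+\frac C{\eta^2}\log\frac1\delta. \tag{16}$$

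*It completes with probability at least $0.95$ whenever some $Q$ in the family satisfies*

$$W\ \ge\ C\left[\mathcal H(P)+\frac{\mathrm{KL}(P\|Q)}{\varepsilon^2}+\frac{\sqrt{M\operatorname{len}(Q)}}\varepsilon\right]. \tag{17}$$

The algorithm is given neither the ranking nor the gaps in Eq. (9). The next result shows that the last term of Eq. (17) cannot be improved beyond logarithmic factors.

**Proposition 7 (Necessary learning cost).** *Let $M\ge12$, and let $k$ be an integer such that $a=\sqrt{8\log(100M)/k}$ lies in $[4\varepsilon,1/4]$. Put $K=Mk\log2$. There is a family of at most $e^K$ laws on $\{0,1\}^M$, each with $H(Y)\le\log(k+2)$, having the following property. Any $0.05$-valid procedure that uses at most $B$ evaluations and completes with probability at least $0.95$ throughout the family has*

$$B\ \ge\ \frac1{C\varepsilon}\sqrt{\frac{MK}{\log M}}. \tag{18}$$

Appendix E proves both statements.

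## 6 Consequences: Latent Structure and Useful Losers

### 6.1 Covariance Does Not Determine Cost

Return to the pools of Section 1, with $M=2^k-1$ and $\eta=\varepsilon$. Their entropies are $M\log2$ and $\log(M+1)$. By Eq. (12), their costs are $M/\varepsilon^2$ and $1/\varepsilon^2+M/\varepsilon$, up to logarithmic factors. For $M\le1/\varepsilon$, the saving is nearly a factor of $M$, although all correlations vanish.

### 6.2 Candidates with a Few Latent Skills

Suppose each test item has $d$ unobserved features, and each candidate succeeds on a halfspace of items.

**Corollary 8 (Latent halfspaces).** *Let $Y_j=\mathbf 1\{\langle a_j,X\rangle\ge b_j\}$, where $X\in\mathbb R^d$ is unobserved. Let $d$ be known, while the coefficients and the law of $X$ are arbitrary and unknown. One procedure, $\delta$-valid on all laws on $\{0,1\}^M$, completes with probability at least $0.95$ on every such pool using*

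$$\widetilde O\left[\left(\frac d{\varepsilon^2}+\frac{Md}\varepsilon+\frac1{\eta^2}\right)\log\frac1\delta\right]$$

*evaluations, where $\widetilde O$ hides powers of $\log(M/\varepsilon)$.*

For fixed $d$, each additional candidate costs about $1/\varepsilon$ evaluations in place of $1/\varepsilon^2$. The covariance matrix can have full rank.

### 6.3 More Candidates Can Reduce Total Cost

**Proposition 9 (Losers as witnesses).** *Take unit prices, $\eta=\varepsilon$, and sufficiently small $\delta$. There is a pool of tied pass/fail candidates with $\mathcal C^*=\widetilde\Omega(\varepsilon^{-5/2}\log(1/\delta))$. After adding suitable candidates with gap $1/4$, and leaving the joint law of the original candidates unchanged, $\mathcal C^*=\widetilde O(\varepsilon^{-2}\log(1/\delta))$.*

A candidate that cannot win may still be the cheapest way to predict those that can. Thus Eq. (10) is not tight for all gap profiles, and the general answer needs the panel prices in Eq. (5). Appendix F proves Corollary 8 and Proposition 9.

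## 7 Related Work

The task and the fresh report come from Anonymous (2027), whose matching instance bounds concern two Gaussian candidates. Its Proposition 25 states a general lower bound as an optimization over subsets and alternative laws, following Garivier & Kaufmann (2016) and Degenne & Koolen (2019). We start from the same change-of-measure principle. The new step is to turn its constraints into prediction guarantees through Proposition 1.

Paired comparisons underlie selection with common random numbers (Nelson & Matejcik, 1995). Saad et al. (2023) adapt to unknown difference variances and also compare candidates with convex combinations. Ma et al. (2026) use proxies as control variates. Schaden & Ullmann (2020) and Croci et al. (2023) optimize subset allocations for linear unbiased estimators. These guarantees use second moments, which do not distinguish the pools of Section 6.1. Gap entropy (Aronow et al., 2026) is a different quantity from ours: it depends on the means of independent arms.

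The telescoping estimator is multilevel Monte Carlo (Heinrich, 1998; Giles, 2008), and its conditional-expectation form is familiar from missing-data theory (Robins et al., 1994). Creutzig et al. (2009) prove near-optimality of multilevel methods in the worst case over Lipschitz integrands. Theorem 2 concerns each individual law.

Revealing random coordinates and charging the gain to entropy is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Differential inequalities of the form $-r'\gtrsim r^2$ also occur in stochastic localization (Eldan, 2020). Algorithm 2 uses successive elimination (Even-Dar et al., 2006) and averaged Bayesian prediction (Yang & Barron, 1999).

## 8 Conclusion

Up to logarithmic factors, shared worlds reduce the cost of a certificate exactly as far as cheap panels can predict the pool. For a close pass/fail race, entropy is the effective number of candidates.

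We have not determined the sharp logarithmic factors, and the lower bound needs small $\delta$ when many answers are acceptable. The results count evaluations and do not give efficient computation of optimal panels or posterior predictions. They concern subsets chosen before a fresh world is opened.

## AI USE STATEMENT

This manuscript and its proofs were produced by an AI system. It reports no experiments.

## A Why Unpredicted Outcomes Hide a Shift

*Proof of Proposition 1.* Write $\Pi_S=\mathbb E[\,\cdot\mid Y_S]$, an orthogonal projection in $L^2(P)$. Let $\mathbb E_T$ average over $T=T_t$ only. Then $r(t)=\mathbb E_T\|D-\Pi_TD\|^2$.

The process $T_t$ is a finite Markov chain that moves from $T$ to $T\cup S$ at rate $n_S$. Its forward equation and the Pythagorean theorem give

$$-r'(t)=\sum_Sn_S\,\mathbb E_T\|\Pi_{T\cup S}D-\Pi_TD\|^2. \tag{A.1}$$

Define $h=\mathbb E_T[D-\Pi_TD]$. Then $\mathbb Eh=0$, $|h|\le2$ and $\langle h,D\rangle=r(t)$. Since $\Pi_S=\Pi_S\Pi_{T\cup S}$,

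$$\Pi_Sh=\mathbb E_T\,\Pi_S(\Pi_{T\cup S}D-\Pi_TD).$$

Jensen's inequality and $\|\Pi_S\|\le1$ yield $\|\Pi_Sh\|^2\le\mathbb E_T\|\Pi_{T\cup S}D-\Pi_TD\|^2$. Multiply by $n_S$, sum over $S$, and apply Eq. (A.1). □

## B Proof of the Lower Bound

*Proof of Theorem 2.* Consider a procedure admitted in Eq. (2) with finite expected cost $\bar c$. Every alternative law used below is supported on $\{0,1\}^M$ if $P$ is.

### B.1 Conditioning on One Answer

For each acceptable $i$, let $E_i$ be the event of returning $i$ with a report within $\eta$ of $\mu_i$. These disjoint events have total probability at least $0.95-\delta>5/6$. Those with probability below $1/(2m)$ contribute at most $1/2$, so the others contribute more than $1/3$. Hence some $E=E_i$ satisfies

$$p:=\Pr\nolimits_P(E)\ge\frac1{2m},\qquad\mathbb E_P[\text{cost}\mid E]\le3\bar c.$$

Fix this $i$, and define its margins by Eq. (3). They are nonnegative. Let $N_S$ count the worlds in which the nonempty set $S$ is requested, and put

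$$\beta=\tfrac12\log(1/\delta),\qquad n_S=\frac{\mathbb E_P[N_S\mid E]}\beta,\qquad b=\sum_Sn_Sc(S)\le\frac{6\bar c}{\log(1/\delta)}. \tag{B.1}$$

Call $P'$ an *alternative* if $dP/dP'$ exists and is bounded, and every output in $E$ is incorrect under $P'$. Write $P_S$ for the law of $Y_S$. We claim that every alternative satisfies

$$\sum_Sn_S\,\chi^2(P_S\|P'_S)\ge1. \tag{B.2}$$

Let $\mathcal L$ be the product of the ratios $dP_S/dP'_S$ over all observations. Each ratio has $P$-mean $1+\chi^2(P_S\|P'_S)$. Set $\Psi=\sum_SN_S\chi^2(P_S\|P'_S)$. The running value of $\mathcal Le^{-\Psi}$ is a nonnegative $P$-supermartingale, so $\mathbb E_P[\mathcal Le^{-\Psi}]\le1$ at termination. Validity gives $\mathbb E_P[\mathbf 1_E/\mathcal L]\le\Pr_{P'}(E)\le\delta$. By Jensen and Cauchy–Schwarz,

$$p\,e^{-\mathbb E_P[\Psi\mid E]/2}\le\mathbb E_P[\mathbf 1_Ee^{-\Psi/2}]\le\sqrt{\mathbb E_P[\mathbf 1_E/\mathcal L]\;\mathbb E_P[\mathcal Le^{-\Psi}]}\le\sqrt\delta.$$

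Since $p^2\ge\sqrt\delta$, we obtain $\mathbb E_P[\Psi\mid E]\ge\log(p^2/\delta)\ge\beta$. This is Eq. (B.2).

### B.2 Rare Changes to One Candidate

Suppose $P'$ independently overwrites one coordinate with probability $a<1$. Then $P'\ge(1-a)P$. The divergence $\chi^2(P_S\|P'_S)$ is at most $a/(1-a)$ if $S$ contains that coordinate, and is zero otherwise.

For $j\ne i$, overwrite $Y_j$ by 1. This makes $i$ unacceptable whenever $a>g_j/(1-\mu_j)$. As $a$ decreases to this value, $a/(1-a)$ tends to $g_j/(1-\mu_i-\varepsilon)\le8g_j$. Equation (B.2) gives

$$8g_j\sum_{S\ni j}n_S\ge1.$$

In particular, $g_j>0$ for every $j$, so $\Delta_i<\varepsilon$.

Next overwrite $Y_i$ by 0, with $a>2g_{\min}/\mu_i$. The mean of $i$ falls by more than $2g_{\min}$. Either $i$ becomes unacceptable, or every report in $E$ becomes inaccurate. Since $2g_{\min}\le1/8$ and $\mu_i\ge1/4$, the limiting value of $a/(1-a)$ is at most $16g_{\min}$. Thus $16g_{\min}\sum_{S\ni i}n_S\ge1$.

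Weighting these inequalities by the prices gives

$$F_i\le16b. \tag{B.3}$$

### B.3 From the Allocation to Panels

Apply Proposition 1 to $D_j$ with the weights in Eq. (B.1), and write $r(t)=\mathbb E\rho_j(T_t)$. Suppose $r(t)\ge12g_j$. Define

$$dP'=(1-\lambda h)\,dP,\qquad\lambda=3g_j/r(t).$$

This is a probability law, and $|\lambda h|\le1/2$. It lowers $\mathbb ED_j$ by $3g_j$. If $j\ne i$, candidate $i$ becomes unacceptable. If $j=i$, its mean moves by $3\eta$. In both cases $P'$ is an alternative.

With $u=\lambda\Pi_Sh$, we have $dP'_S/dP_S=1-u$ and $\mathbb Eu=0$. Therefore

$$\chi^2(P_S\|P'_S)=\mathbb E\frac{u^2}{1-u}\le2\lambda^2\|\Pi_Sh\|^2.$$

Equations (6) and (B.2) now give

$$1\le\frac{18g_j^2}{r(t)^2}\,(-r'(t)),\qquad\text{that is,}\qquad\left(\frac1r\right)'(t)\ge\frac1{18g_j^2}.$$

The function $r$ is nonincreasing. If $r(t)\ge12g_j$, this inequality therefore holds on all of $[0,t]$. Integrating it shows that, for all $j$ and $t>0$,

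$$\mathbb E\rho_j(T_t)\le\max\{12g_j,\ 18g_j^2/t\}. \tag{B.4}$$

Given $\tau$, start from the panel $T_{18/\tau}$. Its expected price is at most $18b/\tau$. By Eq. (B.4), it meets the constraint in Eq. (4) for every $j$ with $\tau g_j\ge12$. Add the coordinates of all remaining targets. Their residuals become zero, no residual increases, and the added price is at most $12F_i/\tau$.

Hence $\Lambda_i\le18b+12F_i$. Equation (B.3) gives $\Gamma(P)\le226b$, and Eq. (B.1) proves Eq. (7). □

## C Proofs for the Multilevel Certificate

*Proof of Lemma 5.* Drop the index $j$, and put $u=g^2/(240\ell)$ and $z=g/(60\ell)$. The summands $Z$ are independent. They vanish when $2\tau g\le1$, and otherwise $|Z|\le2/N_\tau\le z$. Note that $u/z^2\ge\ell$.

For $x\in[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Applying these to $Z^2/z^2$ gives

$$\mathbb Ee^{V/z^2}\le e^{2\mathbb EV/z^2},\qquad\mathbb Ee^{-V/z^2}\le e^{-\mathbb EV/(2z^2)}. \tag{C.1}$$

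If $\mathbb EV\ge28u$, the second bound yields $\Pr(V\le13u)\le e^{-\ell}$. Otherwise $\operatorname{Var}\widehat D\le28u$, and Bernstein's inequality gives

$$\Pr(|\widehat D-\mathbb ED|\ge g/2)\le2\exp\left(-\frac{g^2/4}{56u+2zg/3}\right)=2\exp\left(-\frac{60\ell}{56+8/3}\right)\le2e^{-\ell}.$$

This proves the first assertion.

For the second, write $e_\tau=\mathbb E(D-f_\tau)^2$, so that $e_1=0$. Soundness implies

$$\mathbb EV\le\sum_{\tau<2^L}\frac{2e_\tau+2e_{2\tau}}{240\ell L\tau}\le6u.$$

The first bound in Eq. (C.1) gives $\Pr(V>13u)\le e^{-\ell}$, and the Bernstein bound also applies. □

*Proof of Theorem 3.*

**Validity.** Fix any law. By Lemma 5, each target has probability at most $2e^{-\ell}$ of both passing its check and having an inaccurate estimate. This also holds for the report, since the second pass has the same law as the first. Outside these events, completion implies $\mu_i-\mu_j>-\varepsilon$ for all $j$, and the report is within $\eta/2$. The error probability is at most $2Me^{-\ell}\le\delta$. The second pass is unbiased and independent of the first, which proves conditional unbiasedness.

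**Completion.** Suppose the plan is sound for every target and its working margins are at most the true margins. With probability at least $1-3Me^{-\ell}\ge0.95$, all checks pass and all estimates are accurate. Then $\widehat D_j>\mu_i-\mu_j-g_j/2\ge g_j/2-\varepsilon$ for $j\ne i$, so Algorithm 1 completes.

**Cost.** Use the true margins. At each level $\tau<2^L$, take a panel attaining $K_i(\tau)$. Add the set $A_\tau$ of coordinates of the targets with $\tau g_j\le1$, and use conditional expectations under $P$ as predictors. Every term of Eq. (15) is then at most $g_j^2$. For the top level, this follows from $2^Lg_j^2\ge1$. Summing a geometric series for each coordinate gives

$$\sum_\tau\tau\,c(A_\tau)\le2F_i. \tag{C.2}$$

Thus $\sum_\tau\tau\,\mathbb Ec(S_\tau)\le L\Lambda_i+2F_i$. Equation (14), applied to both passes, proves Eq. (8).

**Unknown $P$.** Observe two batches of $n=\lceil\sqrt{\log(1/\delta)}\rceil$ complete worlds. Stone (1977) provides regression estimates whose mean squared distance from the regression function tends to zero for every law with Euclidean covariates and a bounded response. Use the first batch to fit such an estimate for each of the finitely many subsets and targets, and clip it to $[-1,1]$. When the subset contains the target's coordinates, use the target itself. Use the second batch to estimate all means and prediction risks.

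Call $i$ eligible if all its estimated comparison margins exceed $n^{-1/4}$. For each eligible $i$, take working margins $g'_j$ equal to half these estimates, with $g'_i=\eta$. At each level below the top, choose the cheapest panel that contains the required coordinates and has estimated risk at most $\tau g_j'^2/2$ for all $j$. Run Algorithm 1 with the cheapest resulting plan, and abstain if none exists. Validity holds conditionally on the pilot.

Let $\xi>0$ be one twelfth of the smallest true margin over answers with $\Delta_i<\varepsilon$. With probability tending to one, the following hold:

- The eligible answers are exactly those with $\Delta_i<\varepsilon$.
- Their working margins satisfy $g_j/3\le g'_j\le g_j$.
- For each subset and target, the estimated risk, the true risk and $\rho_j(S)$ are within $\xi$ of one another.

If $\tau g'_j>1$, then $\xi\le\tau g_j'^2/4$. The chosen plans are therefore sound. Moreover, a panel attaining $K_i(\tau/36)$, enlarged by the required coordinates, is feasible at level $\tau$. The preceding cost calculation applies with $36\Lambda_i$, $3F_i$ and at most $L+4$ levels. □

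## D Proof of the Entropy Law

*Proof of Theorem 4.* A Bernoulli variable with variance $v$ and entropy $H$ satisfies

$$v\le H\le\varphi(v):=2v\log\frac e{2v}. \tag{D.1}$$

For the upper bound, the smaller outcome probability $q$ satisfies $q\le2v$ and $H\le q\log(e/q)$. The function $\varphi$ is increasing and concave on $[0,1/2]$.

**Upper bound.** Take $i=1$, so that $g_1\le\dots\le g_M$. Start with $S=\varnothing$ and visit the levels $\tau=2^{L-1},\dots,1$ in decreasing order. While some $j$ has $\mathbb E\operatorname{Var}(Y_j\mid Y_S)>\tau g_j^2/4$, add it to $S$. Let $S_\tau$ be the resulting set. Since $g_1\le g_j$, the triangle inequality in $L^2$ gives $\rho_j(S_\tau)\le\tau g_j^2$.

For an added candidate $j$, let $\tau(j)$ be the level at which it was added. Let $h_j$ be its entropy given the candidates added before it. Equation (D.1) gives $\tau(j)\le4h_j/g_j^2$. Put $h_j=0$ for candidates never added.

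For every $k$, removing indices above $k$ from the conditioning and applying the chain rule gives

$$\sum_{j\le k}h_j\le H(Y_1,\dots,Y_k).$$

The weights $g_j^{-2}$ are nonincreasing. Summation by parts therefore yields

$$\sum_\tau\tau|S_\tau|\le2\sum_{j\text{ added}}\tau(j)\le8\sum_j\frac{H(Y_j\mid Y_1,\dots,Y_{j-1})}{g_j^2}\le8\left(\mathcal H(P)+\eta^{-2}\right).$$

Add the sets $A_\tau$ and use conditional expectations, as in Appendix C. Equations (14) and (C.2), with $L=O(\log(1/\eta))$, prove Eq. (10).

**Lower bound.** Fix any $i$ with $\Delta_i<\varepsilon$. All its margins are at most $G<1$, so $F_i\ge M/G$.

At level $\tau=\operatorname{Var}(Y_i)/(2\eta^2)$, a feasible panel is nonempty with probability at least $1/2$. Hence $\Lambda_i\ge\operatorname{Var}(Y_i)/(4\eta^2)\ge3/(64\eta^2)$.

It remains to bound the entropy. Since $Y_j=D_i-D_j$ for $j\ne i$, a feasible level-$\tau$ panel predicts every $Y_j$ with mean squared error at most $4G^2\tau$. Put $k_0=\lceil\log_2(1/G)\rceil$. We can thus choose independent panels $U_1=\varnothing,U_2,\dots,U_{k_0}$ such that $U_k$ predicts every $Y_j$ with error at most $2^{-k}$ and

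$$\mathbb E|U_k|\le4G^2\Lambda_i2^k.$$

By Eq. (D.1) and Jensen's inequality, $\mathbb EH(Y_j\mid Y_{U_k})\le\varphi(2^{-k})\le2k\,2^{-k}$, where the expectation is over the panel.

For every realization of the panels, the chain rule and subadditivity give

$$H(Y)\le\sum_{k<k_0}\ \sum_{j\in U_{k+1}}H(Y_j\mid Y_{U_k})+\sum_{j=1}^MH(Y_j\mid Y_{U_{k_0}}).$$

Taking expectations and using independence,

$$H(Y)\le16G^2\Lambda_ik_0^2+2MGk_0\le16k_0^2G^2(\Lambda_i+F_i).$$

Since $k_0=O(\log(1/\varepsilon))$, each term in the bracket of Eq. (11) is at most $C(\Lambda_i+F_i)$. Minimize over $i$ and apply Theorem 2. Finally, $\mathcal H(P)\le H(Y)/\varepsilon^2$, which gives Eq. (12). □

## E Proofs for Unknown Dependence

*Proof of Theorem 6.*

**Validity and cost.** Apply Lemma 5 conditionally on the past to each pass and candidate. With probability at least $1-0.03\delta$, every stored estimate is accurate and every sound target passes its check. Call this event $\mathcal E$.

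On $\mathcal E$, a best candidate is never deactivated. Candidates active at margin $g$ have $\Delta_j<4g$, and the final leader has gap below $2^{-R}\le\varepsilon$. The fresh report is conditionally unbiased, and Hoeffding's inequality bounds its error probability by $\delta/2$. This proves validity.

Every random panel at an intermediate level has size at most $W/\tau$. The calculation in Eq. (14) therefore bounds the cost of each pass by $720\ell L(LW+2M/g)$ on every sample path. The pilot costs at most $W+M$. Summing over passes gives Eq. (16).

**The learned model.** Let $Q$ satisfy Eq. (17). The Bayesian mixture law of $n$ worlds is at least $\pi(Q)Q^{\otimes n}$. Convexity and the chain rule for relative entropy give

$$\mathbb E\,\mathrm{KL}(P\|\widehat Q)\le\mathrm{KL}(P\|Q)+\operatorname{len}(Q)/n.$$

By Markov's inequality, with probability at least $0.98$,

$$\mathrm{KL}(P\|\widehat Q)\le50\,\mathrm{KL}(P\|Q)+50M\operatorname{len}(Q)/W. \tag{E.1}$$

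**Completion.** Work on $\mathcal E$ and the event in Eq. (E.1). Consider a pass at margin $g$. Since $U\subseteq\{j:\Delta_j<4g\}$ and $\varepsilon<2g$, the chain rule gives $H(Y_U)\le36g^2\mathcal H(P)$. Hence

$$x:=\mathbb E_P[-\log\widehat Q(Y_U)]\le36g^2\mathcal H(P)+\mathrm{KL}(P\|\widehat Q)\le Wg^2/2,$$

provided the constant in Eq. (17) is large enough.

Generate the panel as the first $\kappa$ entries of a uniform ordering $\sigma$ of $U$. Candidates in the panel are predicted exactly, and a uniform candidate outside it is distributed as $\sigma(\kappa+1)$. Since $(1-q)^2\le-\log q$, the prediction risk averaged over $j\in U$ is at most

$$\mathbb E\big[-\log\widehat Q(Y_{\sigma(\kappa+1)}\mid Y_{\sigma(1)},\dots,Y_{\sigma(\kappa)})\big]$$

for fixed $\kappa<|U|$. It is zero for larger $\kappa$. These bounds sum to $x$ over $\kappa$.

The average risk at an intermediate level is therefore at most $x\tau/W\le\tau g^2/2$. There are at most $L-1$ such levels. By Markov's inequality, they contribute at most $(L-1)g^2$ to Eq. (15) for at least half of the candidates in $U$. The top level contributes at most $g^2$. The plan is thus sound for at least half of $U$.

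Each pass at least halves $U$, so $U$ is empty at the end of every phase. The completion probability is at least $1-0.02-0.03\delta\ge0.95$. □

*Proof of Proposition 7.* Put $p=4\varepsilon/a\le1$. Each binary $M\times k$ table defines a law. With probability $p$, the world is a uniformly chosen column. Otherwise, all candidates equal one common fair bit. There are $e^K$ tables, and each law has at most $k+2$ support points.

Under $\mathbb P_0$, draw a table of independent fair bits and run the procedure. Under $\mathbb P_j$, instead give the entries of row $j$ mean $1/2+a$. By Hoeffding's inequality, all row averages are within $a/4$ of their expectations with probability at least $1-2Me^{-ka^2/8}=0.98$. Under $\mathbb P_j$, candidate $j$ then leads by at least $pa/2=2\varepsilon$. Therefore

$$\mathbb P_j(\hat i=j)\ge0.98\times0.9>3/4.$$

Let $N_j$ count evaluations of $j$. By Markov's inequality over candidates, some $j$ has both $\mathbb E_0N_j\le3B/M$ and $\mathbb P_0(\hat i=j)\le3/M\le1/4$.

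Augment the transcript by revealing, after each subset is chosen, whether the world is a column and which one. Only first observations of entries of row $j$ contribute to the relative entropy between the two transcript laws. Each contributes $-\frac12\log(1-4a^2)\le4a^2$, and their expected number is at most $p\,\mathbb E_0N_j$. Pinsker's inequality gives

$$\tfrac12\le4a^2p\cdot\frac{3B}M=\frac{48a\varepsilon B}M.$$

Thus $B\ge M/(96a\varepsilon)$, which is Eq. (18). □

## F Proofs for the Structured Pools

*Proof of Corollary 8.* A family of $M$ halfspaces in $\mathbb R^d$ produces at most $\sum_{s\le d}\binom Ms\le(M+1)^d$ membership patterns. Let $Q$ be uniform on the pattern set of the true family. Both $H(Y)$ and $\mathrm{KL}(P\|Q)$ are at most $d\log(M+1)$.

We count the possible pattern sets as Goodman & Pollack (1986) count configurations. Restrict to the span of the $a_j$, of dimension $d'\le d$. The vectors $(a_j,-b_j)$ and $(0,1)$ then span $\mathbb R^{d'+1}$. The signs of the maximal minors of a spanning configuration determine all sign vectors that linear functionals take on it (Björner et al., 1999). They therefore determine the pattern set.

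Any $s$ real polynomials of degree at most $k$ in $v$ variables realize at most $(Cks)^v$ sign vectors (Pollack & Roy, 1993). Here $s\le(M+1)^{d+1}$, $k\le d+1$ and $v\le(d+1)M$. Summing over $d'$, the number of pattern sets has logarithm $O(d^2M\log M)$.

Take $\pi$ uniform on the corresponding laws, and apply Theorem 6 with $W=C(d\log M/\varepsilon^2+Md\sqrt{\log M}/\varepsilon)$. □

*Proof of Proposition 9.* Let $k$ be a power of two within a factor of two of $\varepsilon^{-1/2}$. Draw independent fair bits $B,\xi_1,\dots,\xi_k$ and an independent uniform index $J\in\{1,\dots,k\}$. The original candidates are

$$Y_0=B,\qquad Y_{s,l}=B\oplus(\xi_l\mathbf 1\{J=s\}),\quad1\le s,l\le k.$$

All have mean $1/2$. Together they determine $\xi$, so their entropy is at least $k\log2$. Equation (11) gives the stated lower bound.

Draw one more fair bit $u$. For each of the $k+\log_2k$ bits $x$ encoding $(\xi,J)$, add the two candidates $xu$ and $x(1-u)$. Each has mean $1/4$, and the pair determines $x$.

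Consider the answer $i=0$. Its contrasts with original candidates have variance at most $1/k$ and margin $\varepsilon$. Its contrasts with new candidates have variance at most 1 and margin at least $1/4$. The following panels are therefore feasible:

- For $\tau\ge\varepsilon^{-2}$, the empty panel.
- For $\tau\ge\max\{16,1/(k\varepsilon^2)\}$, the panel $\{0\}$.
- For every $\tau$, candidate 0 together with all new candidates. This panel has size at most $4k+1$ and determines every outcome.

It follows that $\Lambda_0=O(\varepsilon^{-2})$. Also $F_0=O(k^2/\varepsilon)=O(\varepsilon^{-2})$. Theorem 3 gives the stated upper bound. □
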